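# A Switching Proof of the Support-Size Theorems for Unique-Singleton and Ternary Patterns

Claude

*Autonomous unpublished manuscript*

***Abstract*—Acharya, Orlitsky, and Pan proved two theorems on pattern maximum likelihood (PML). The PML distribution of an $m$-symbol pattern with exactly one singleton has at most $2(m-1)$ atoms, and that of a ternary pattern with at most one singleton has exactly three. We obtain both from one short double count, with three small patterns treated directly. The proof is self-contained. It also shows that the PML support size is $m$ whenever the multiplicities are all different.**

## I. Introduction

A sample often misses some elements of the distribution that produced it, and a basic statistical task is to estimate how many. Ordinary maximum likelihood always answers zero. *Pattern maximum likelihood (PML)*, proposed by Orlitsky, Santhanam, Viswanathan, and Zhang [1], keeps only the information about which observations coincide, and it can postulate unseen elements. For example, for a sample of the form $aabc$ it selects the uniform distribution on five elements.

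The PML support size was bounded in [1] for samples in which every symbol repeats. Acharya, Orlitsky, and Pan [2] allowed one *singleton*, a symbol seen just once. Their two main results, stated below under their original numbers as Theorems 3 and 4, bound the support size for such samples and determine it when there are three symbols. Later work on computing PML distributions exactly includes [3] and [4].

The proof of Theorem 3 in [2] merges the two least likely atoms, expands the pattern probability before and after, and compares the expansions. It relies on the discreteness of the PML distribution and, implicitly, on the finiteness of its support, both from [1]. Theorem 4 then takes three further arguments:

1. the support bound of [1], when all multiplicities are at least three;
2. a theorem on nearly equal multiplicities, quoted from a manuscript then in preparation, when all are at most two;
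3. polynomial inequalities in four variables, with the verification sketched, for the remaining patterns.

In this paper a single count gives both theorems for all patterns except 112, 11223, and 112233, which take a few more lines. The count needs no polynomial expansion and does not assume finite support. None of the three arguments above is invoked.

Several ingredients are borrowed. Merging two atoms, and the proof of Lemma 1, come from [1]. Replacing a light atom by an unused heavier one is the idea behind Claim 1 of [2]. Comparing two sets by counting local modifications is the standard switching method [5], and the two-variable smoothing used for 11223 and 112233 is classical. Our contribution is the particular switch, whose count is sharp enough to serve both theorems.

## II. Notation

The *pattern* of a sequence is obtained by renaming its symbols $1,2,\ldots$ in order of first appearance. For example, *banana* has pattern 123232. As in [2], a pattern $\overline{\psi}$ has length $n$ and $m$ distinct symbols, and the *multiplicity* $\mu_i$ counts the appearances of $i$. The pattern is *ternary* if $m=3$, and *unique-singleton* if exactly one multiplicity equals 1.

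A distribution $P$ has finitely or countably many *atoms* $1,2,\ldots$, with positive probabilities $p_1\ge p_2\ge\cdots$, and a continuous part of mass $1-\sum p_i$. It is *discrete* if that mass is zero. For a set $S$ of length-$n$ sequences, $P(S)$ is the probability that $n$ independent draws form a sequence in $S$, and $P(\overline{\psi})$ is the probability that they have pattern $\overline{\psi}$.

A *PML distribution* of $\overline{\psi}$ is one that maximizes $P(\overline{\psi})$, and $\widehat{k}$ is its number of atoms. Every pattern has a PML distribution [1, Theorem 1]. If there are several, our statements apply to each.

Permuting the draws does not change their probability, so we take

$$\overline{\psi}=1^{\mu_1}2^{\mu_2}\cdots m^{\mu_m},\qquad \mu_1\ge\cdots\ge\mu_m,$$

where exponents denote repetition. The $\mu_i$ positions occupied by $i$ form *block* $i$. A symbol *fills* a block if it occupies all its positions. Thus a sequence has pattern $\overline{\psi}$ exactly when its blocks are filled by distinct symbols.

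Throughout, $m\ge2$ and $\overline{\psi}$ has at most one singleton, so $\mu_i\ge2$ for all $i<m$. The only unique-singleton pattern this omits is the trivial pattern 1, for which every distribution is a maximizer.

## III. Results

The first lemma disposes of the continuous part. It is known [1, Theorem 2], and we include its proof for completeness.

*Lemma 1:* Every PML distribution of $\overline{\psi}$ is discrete, and hence $\widehat{k}\ge m$. ■

The second lemma carries the argument.

*Lemma 2:* Let $\overline{\psi}\ne112,\,1122$. If an integer $k$ satisfies

$$(\mu_i-1)(k-m)\ \ge\ m-i\qquad\text{for all }i<m, \tag{1}$$

then $\widehat{k}<k$. ■

Condition (1) always holds for $k=2m-1$, which leads to the first theorem of [2].

*Theorem 3:* Every unique-singleton pattern has $\widehat{k}\le2(m-1)$. ■

For $m=3$ and $k=4$, the condition says only that $\mu_1\ge3$ and $\mu_2\ge2$. This leads to the second.

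*Theorem 4:* Every ternary pattern with at most one singleton has $\widehat{k}=3$. ■

Some small patterns must be treated separately in any proof by merging. For example, merging two of three equally likely atoms leaves the probability of 112 at $2/9$. Merging two of four lowers the probability of 11223 from $24/4^5$ to $20/4^5$.

The choice $k=m+1$ is also useful beyond ternary patterns, and gives a result not stated in [1] or [2].

*Corollary 5:* If the multiplicities are all different, then $\widehat{k}=m$. ■

For example, 1111222334 has $\widehat{k}=4$, whereas Theorem 3 gives only $\widehat{k}\le6$.

## IV. Proofs

*Proof of Lemma 1:* Let $P$ be a PML distribution, so $P(\overline{\psi})>0$. Almost surely no value from the continuous part repeats. In a sample with pattern $\overline{\psi}$, therefore, only a singleton can come from that part. In particular, $P$ has at least $m-1$ atoms.

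Suppose the continuous part has positive mass, and collapse it to one new atom. Samples with pattern $\overline{\psi}$ almost surely keep it. Moreover, with positive probability block 1 consists of different values from the continuous part while the other blocks are filled by distinct atoms. These samples acquire the pattern, contradicting maximality. So $P$ is discrete, and it needs $m$ atoms to produce $m$ symbols. ■

*Proof of Lemma 2:* Condition (1) forces $k>m$. Suppose that a PML distribution $P$, discrete by Lemma 1, has at least $k$ atoms, possibly infinitely many. Merge the atoms $a=k-1$ and $b=k$ by reading every $b$ as $a$. For $i<m$, define two sets of sequences.

- $L_i$ consists of the sequences with pattern $\overline{\psi}$ in which one of $a,b$ fills block $i$ and the other fills a later block.
- $G_i$ consists of the sequences in which block $i$ is a nonconstant word in $a,b$ and the other blocks are filled by distinct atoms outside $\{a,b\}$.

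Every sequence that loses the pattern under the merge lies in some $L_i$, and every sequence in a $G_i$ gains it. The sets $G_i$ are disjoint, and they have positive probability because $\mu_i\ge2$ and $k-2\ge m-1$. To contradict maximality, it suffices to show that $P(L_i)\le P(G_i)$ for every $i<m$, strictly for some $i$.

Take $\overline{x}\in L_i$, with $u$ filling block $i$ and $v$ filling block $j>i$, where $\{u,v\}=\{a,b\}$. A *switch* $\overline{x}\to\overline{y}$ is the following operation:

> Change one entry of block $i$, other than the last, from $u$ to $v$. Then refill block $j$ with an atom $c\le k$ that is absent from $\overline{x}$.

For example, $aaa\,dd\,b\to aba\,dd\,c$ is a switch for the pattern 111223.

The result $\overline{y}$ lies in $G_i$. Since $c\le k-2$, we have $p_c\ge p_u,p_v$, and so

$$\frac{P(\overline{y})}{P(\overline{x})}=\frac{p_c}{p_u}\left(\frac{p_c}{p_v}\right)^{\mu_j-1}\ge1.$$

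Each $\overline{x}\in L_i$ offers $\mu_i-1$ choices of entry and at least $k-m$ choices of $c$. Each $\overline{y}\in G_i$ results from at most $m-i$ switches. Indeed, the last entry of its block $i$ reveals $u$, and hence $v$, so the switch is determined once $j>i$ is known. Summing over all switches from $L_i$ gives

$$(\mu_i-1)(k-m)\,P(L_i)\ \le\sum_{\overline{x}\to\overline{y}}P(\overline{x})\ \le\sum_{\overline{x}\to\overline{y}}P(\overline{y})\ \le\ (m-i)\,P(G_i). \tag{2}$$

By (1), $P(L_i)\le P(G_i)$.

If $\mu_1\ge3$, the last inequality in (2) is strict for $i=1$, because no switch produces the block $a^{\mu_1-1}b$. Hence $P(L_1)<P(G_1)$.

If $\mu_1=2$, then $m\ge3$, since 112 and 1122 are excluded. Condition (1) for $i=1$ gives $k-m>m-2$, so (2) for $i=2$ gives $P(L_2)<P(G_2)$. ■

*Proof of Theorem 3:* If $\overline{\psi}\ne112$, apply Lemma 2 with $k=2m-1$. For the remaining pattern,

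$$P(112)=\sum_i p_i\cdot p_i(1-p_i)\le\frac14\sum_i p_i\le\frac14,$$

with equality throughout exactly when $P=(1/2,1/2)$. ■

*Proof of Theorem 4:* Lemma 1 gives $\widehat{k}\ge3$. If $\mu_1\ge3$, Lemma 2 with $k=4$ completes the proof.

Otherwise $\overline{\psi}$ is 11223 or 112233, and Lemma 2 with $k=5$ gives $\widehat{k}\le4$. Suppose that a PML distribution $P$ has four atoms. Vary any two of its probabilities $x,y$, keeping $s=x+y$ and the other two fixed. Then $P(\overline{\psi})$ is a symmetric polynomial in $x,y$ of degree at most two in each, and so is a linear combination of

$$1,\quad x+y,\quad xy,\quad x^2+y^2,\quad xy(x+y),\quad x^2y^2.$$

The first five are affine functions of $t=xy$. The last is $t^2$, and its coefficient is positive because the two atoms can fill blocks 1 and 2.

Thus $P(\overline{\psi})$ is strictly convex in $t\in[0,s^2/4]$ and is maximized only at an endpoint. At $P$ we have $t>0$, so $t=s^2/4$ and $x=y$. As the pair was arbitrary, $P$ is uniform and $P(\overline{\psi})=24/4^n$. But the uniform distribution on three atoms gives $6/3^n$, which is larger because $(4/3)^n>4$ for $n\ge5$. Hence $\widehat{k}=3$. ■

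*Proof of Corollary 5:* Distinct multiplicities satisfy $\mu_i\ge m-i+1$, which is (1) with $k=m+1$. So $\widehat{k}\le m$ by Lemma 2, or by Theorem 3 if $\overline{\psi}=112$. Lemma 1 gives the reverse inequality. ■
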